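\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,geometry,mathpazo,setspace}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{2SLS}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\dobs}{d_{\mathrm{obs}}}

\begin{document}

\title{On Treating Imputed Data as Observed in 2SLS Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Conventional inference fails when an endogenous regressor is imputed by standard methods. We show that this failure can be removed by changing the imputation alone. We construct a single imputation that keeps every observed value and makes the completed data asymptotically indistinguishable, in total variation, from a random sample of an instrumental variables model with the same parameters. Every procedure that is uniformly valid for such samples remains valid, also with weak instruments, and conventional GMM attains the efficiency bound of the missing data problem. Under smoothness conditions the imputer need not know the analysis. For general moments we give a necessary and sufficient condition for such an imputation to exist locally.
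\end{abstract}
\onehalfspacing

\section{Introduction}

Imputation is attractive because it divides the work. One person fills in the missing values, and others analyze the completed data with the tools they already have. It is well known that this division breaks down at the stage of inference \citep{rubin1987}. For two-stage least squares (2SLS) with an imputed endogenous regressor, \citet{mm2017} study the bias and \citet{fk2019} the variance. The latter show that conventional standard errors are in general inconsistent after regression imputation unless the causal effect is zero, and they provide a corrected formula.

A corrected formula repairs one statistic. Overidentification tests, first-stage diagnostics, confidence sets robust to weak instruments and the bootstrap each need their own repair. \citet{kgw2026} carry out much of this program for the related two-sample design. General remedies also change the analysis. Examples are adjusted replication \citep{raoshao1992}, separate pseudo data for variance estimation \citep{kim2001} and influence function calculations \citep{robinswang2000,nordland2026}. Multiple imputation needs combining rules, whose variance estimate can be inconsistent \citep{meng1994,yangkim2016}. One may also run 2SLS on the augmented inverse probability weighted regressor of \citet{rrz1994}. That is not an imputation, because it overwrites the observed values.

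We ask whether one imputed data set can really be used as if it had been observed. For instrumental variables the answer is yes. We construct an imputation after which the law of the entire data set is close in total variation to that of an i.i.d.\ sample. The population behind this sample has the same structural and first-stage coefficients as the true one. Its regressor is noisier, by exactly the amount that accounts for the missing information. Validity therefore carries over to all complete-data procedures at once, and no efficiency is lost (Proposition~\ref{p1}). Under smoothness conditions the whole conditional mean of the regressor is preserved, so that one data set serves every choice of outcome, instruments and controls (Proposition~\ref{p2}). We also characterize the moments for which such an imputation exists (Proposition~\ref{p3}). The result rests on the linearity of the 2SLS moments in the regressor, and it cannot be extended to cover the mean and the second moment together.

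The closest earlier idea is due to \citet{lanke1983} and \citet{cohen1996}, who design imputations under which the usual variance formula for a sample mean is correct. Our variance inflation factor is the large-sample version of Cohen's. Adjusting random imputations to reproduce a given estimate is familiar from balanced imputation \citep{cdh2011} and from synthetic data, where \citet{awancai2020} also study closeness to a genuine sample in parametric models but replace all records. \citet{axelrod2022} ask when a sample can be enlarged without detection. Already in the normal location model this is impossible, with vanishing error, if a fixed fraction of records is added. We avoid that obstacle by letting the population change in ways that do not affect the parameters. To our knowledge, no earlier single imputation has been shown to be both efficient and valid for all procedures in a model when a fixed fraction of the data is missing.

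Section~\ref{s2} gives the model, the missing data assumptions and the imputation. Section~\ref{s3} contains the results, Section~\ref{s4} a numerical comparison with regression imputation, and Section~\ref{s5} concludes. All proofs are in the Appendix.

\section{Setup}\label{s2}

\subsection{Model}

Let
\begin{equation}\label{model}
y_i=x_i'\beta+u_i,\qquad x_i=\pi'Z_i+v_i,\qquad E[Z_iu_i]=0,\quad E[Z_iv_i']=0,
\end{equation}
with $r$ endogenous regressors and $L$ instruments. The vector $W_i$ collects everything that is always observed, including $y_i$ and $Z_i$.\footnote{Exogenous controls can be included in $Z_i$ and added to the first equation. The imputation never changes $W_i$.} Write $P$ for the law of an observation, $P_w$ for the law of $x$ given $W=w$, and $m(w)$ and $S(w)$ for the mean and variance of $P_w$. The norm $|\cdot|$ is Euclidean, also for matrices. The constants $c,C>0$ do not depend on $n$ or $P$.

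\begin{assumption}\label{a1}
The observations are i.i.d.\ and $P$ belongs to a known class $\mathcal P$.
\end{assumption}
\begin{assumption}\label{a2}
There is a function $F\ge1$ with $\sup_{\mathcal P}E[F(W)^8]<\infty$ such that $|y|,|Z|\le F(W)$ and $\int|x|^4dP_w\le F(w)^4$ for all $w$ and all $P\in\mathcal P$.
\end{assumption}

\noindent
We assume neither homoskedasticity nor relevance of the instruments.

\subsection{Missing data}

Let $D_i=1$ if $x_i$ is observed and $D_i=0$ otherwise, and put $e(w)=\Pr(D=1\mid W=w)$. Missingness may depend on the outcome.

\begin{assumption}\label{a3}
$D$ and $x$ are independent given $W$, $e\ge c$, and $E[(1-e)ZZ'\otimes S]\succeq cI$.
\end{assumption}

\noindent
The last condition says that some information is in fact missing. Let $\dobs$ be the total variation distance between laws of $(W,D,Dx)$, and let $\mathcal N(\delta)$ be the size of a smallest $\delta$-net in $\mathcal P$ for this distance.

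\begin{assumption}\label{a4}
$\mathcal N(\delta)<\infty$ for every $\delta>0$.
\end{assumption}

\noindent
This holds for any tight class of equicontinuous densities, with discrete components allowed. Next, put $H(W)=Z\otimes I_r$, $g(W,x)=H(W)x$ and $\theta=E[g]$, so that $\theta$ lists the entries of $E[Zx']$. Let $\Pn$ denote sample averages and define
\[
x^*=m(W)+\frac{D}{e(W)}\{x-m(W)\}.
\]

\begin{assumption}\label{a5}
There is an estimator with $\wh\theta=\Pn[Hx^*]+o_p(n^{-1/2})$, uniformly over $\mathcal P$.
\end{assumption}

\noindent
This says that $\theta$ can be estimated efficiently by some method \citep{rrz1994}; see \citet{dml2018} for sufficient conditions. An assumption of this kind is unavoidable, since our conclusion delivers an estimator with the efficient variance. We show that it holds automatically if data are missing completely at random (MCAR).

\subsection{Reflection imputation}

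An imputation is a randomized rule that maps the observed data to values $\wt x_1,\dots,\wt x_n$ with $\wt x_i=x_i$ whenever $D_i=1$. The completed data are $\wt U_i=(W_i,\wt x_i)$, $i=1,\dots,n$, in their original order and without the indicators $D_i$. Our rule has one tuning parameter $\eps=\eps_n\to0$ and four steps.

\paragraph{Step 1.} Compute a pilot estimate $P^\circ\in\mathcal P$, with associated $m^\circ,S^\circ,e^\circ$. It should be consistent and nearly independent of the data. Lemma~\ref{l2}, used with $\delta=\eps^5$, provides one.

\paragraph{Step 2.} For each incomplete observation draw $x^\circ$ from $P^\circ_{W_i}$. With probability $1/2$ keep it, and otherwise replace it by $m^\circ+(1+2/e^\circ)^{1/2}(x^\circ-m^\circ)$. Call the result $X_i$ and its conditional law $Q_{W_i}$. Then $Q_w$ has mean $m^\circ$ and variance $(1+1/e^\circ)S^\circ$, and $\rho=dP^\circ_w/dQ_w$ can be taken in $[0,2]$. For complete observations put $X_i=x_i$. Let $U_i=(W_i,X_i)$.

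\paragraph{Step 3.} Let $b_0(w,x)=H(w)\{x-m^\circ(w)\}\{1-\rho(w,x)\}$. Truncate and recenter it,
\begin{equation}\label{trunc}
b=b_0\,1\{|b_0|\le(2\eps)^{-1}\}-\int b_0\,1\{|b_0|\le(2\eps)^{-1}\}\,dQ_w .
\end{equation}
With $\wh J=\Pn[(1-D)g(U)b(U)']$ and an independent $\zeta\sim N(0,\sqrt\eps I)$, compute
\begin{equation}\label{that}
\wh t=\wh J^{-1}\{\wh\theta-\Pn g(U)\}+\zeta/\sqrt n .
\end{equation}
Use a generalized inverse if needed. Put $t=\wh t$ if $|\wh t|\le\eps^2$, and $t=0$ otherwise.

\paragraph{Step 4.} Select each incomplete observation independently with probability $\eps$. If $i$ is selected, draw $\wt x_i$ from the law with density $1+t'b(W_i,\cdot)/\eps$ with respect to $Q_{W_i}$. Otherwise put $\wt x_i=X_i$.

\medskip
To see the idea, suppose the pilot were exact. After Step~2 the data would be i.i.d.\ with conditional mean $m$ and conditional variance
\begin{equation}\label{infl}
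eS+(1-e)(1+1/e)S=S/e ,
\end{equation}
which are the moments of $x^*$. An estimated pilot introduces a bias, and Steps~3 and~4 remove it by moving $\Pn g$ to $\wh\theta$. In general such a correction creates detectable dependence between observations. Here $\Pn g$ and $\wh\theta$ have the same variance, and the direction $b_0$ is chosen so that the correction acts on the Gaussian limit of the empirical process as the reflection that exchanges them. A reflection leaves Gaussian white noise unchanged in law.

\section{Estimation and Inference}\label{s3}

For a law $\wt P$ of $(W,x)$, let $\wt E$, $\wt m$ and $\wt S$ denote its expectation, conditional mean and conditional variance.

\begin{proposition}\label{p1}
Under 2SLS~\ref{a1}--\ref{a5} there are sequences $\eps_n,\eta_n\to0$ with the following property. For each $P\in\mathcal P$ there is a random law $\wt P_n$, taking finitely many values, such that reflection imputation satisfies
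\begin{equation}\label{tv}
\sup_{P\in\mathcal P}\Big\|\operatorname{Law}_P(\wt U_1,\dots,\wt U_n)-E\big[\wt P_n^{\otimes n}\big]\Big\|_{TV}\to0 ,
\end{equation}
and for every value of $\wt P_n$:
\begin{enumerate}
\item[(a)] $W$ has the same law as under $P$, and $\wt E[Zx']=E[Zx']$;
\item[(b)] $E|\wt m-m|+E|\wt S-S/e|\le\eta_n$ and $\wt E[|x|^4\mid W]\le CF^4$.
\end{enumerate}
If $e$ is known or constant, 2SLS~\ref{a5} follows from the other assumptions.
\end{proposition}
\begin{proof} See Appendix~\ref{A1}. \end{proof}

By (a), every value of $\wt P_n$ satisfies model~\eqref{model} exactly, with the true $\beta$ and $\pi$. Its randomness comes only from the randomization in Step~1. Thus the completed data behave as if a population with the right parameters had been chosen first and then sampled at random. To state the consequences, let $Q_{ZZ}=E[ZZ']$, $Q_{Zx}=Q_{xZ}'=E[Zx']$ and
\[
\Omega=E[u^2ZZ']+E\Big[\frac{1-e}{e}\,\beta'S\beta\;ZZ'\Big].
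\]

\begin{corollary}\label{c1}
Under the conditions of Proposition~\ref{p1} the following hold.
\begin{enumerate}
\item[(i)] Every confidence set $C_n$ computed from the completed data, randomized or not, satisfies $\Pr_P(\beta\in C_n)=E[\wt P_n^{\otimes n}(\beta\in C_n)]+o(1)$, uniformly in $P$ and in the choice of $C_n$. The same holds for rejection probabilities of tests.
\item[(ii)] Fix $P$ with $Q_{ZZ}$ and $\Omega$ nonsingular and $Q_{Zx}$ of rank $r$. The 2SLS estimator satisfies $\sqrt n(\wh\beta-\beta)\xrightarrow{d}N(0,B\Omega B')$, where $B=(Q_{xZ}Q_{ZZ}^{-1}Q_{Zx})^{-1}Q_{xZ}Q_{ZZ}^{-1}$. Two-step GMM has asymptotic variance $(Q_{xZ}\Omega^{-1}Q_{Zx})^{-1}$. For both, the conventional heteroskedasticity robust variance estimator is consistent.
\item[(iii)] The conventional heteroskedasticity robust Anderson--Rubin statistic at the true $\beta$ converges in law to $\chi^2_L$ along every sequence in $\mathcal P$ with $\beta$ and $\Omega^{-1}$ bounded, whatever the strength of the instruments.
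\end{enumerate}
\end{corollary}
\begin{proof} See Appendix~\ref{A2}. \end{proof}

The GMM variance in (ii) is the semiparametric efficiency bound for $E[Z(y-x'\beta)]=0$ with $x$ missing at random \citep{rrz1994,cht2008}. Part (i) asks nothing of the procedure except that it be uniformly valid for random samples from laws satisfying (a) and (b). It need not be smooth or asymptotically normal, and it may involve pretests or resampling.

So far the imputer must know a list $Z$ that contains the instruments and controls of the analyst. Smoothness removes this requirement.

\begin{assumption}\label{a6}
We have $e\le1-c$ and $cI\preceq S\preceq CI$. For every $k$, $\int|x|^kdP_w\le C_kF(w)^k$ and $\sup_{\mathcal P}E[F^k]<\infty$. For some $\alpha,s>0$, $\log\mathcal N(\delta)\le C\delta^{-\alpha}$, and for each integer $\kappa\ge1$ there is a known vector $f_\kappa(W)$ of length at most $\kappa$ with
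\[
|f_\kappa|\le C\kappa^\alpha F,\qquad E[f_\kappa f_\kappa']\succeq c\kappa^{-\alpha}I,\qquad \inf_\Theta\sup_w|m(w)-\Theta f_\kappa(w)|\le C\kappa^{-s}.
\]
\end{assumption}

\noindent
If $W$ has a density bounded below on $[0,1]^q$ and $m$ lies in a H\"older ball of order $qs$, piecewise polynomials satisfy the display with $\alpha=1/2$. Only $m$ has to be very smooth.

\begin{proposition}\label{p2}
For every $\alpha$ there is $s_0<\infty$ such that the following holds. Under 2SLS~\ref{a1}--\ref{a4} and 2SLS~\ref{a6} with $s\ge s_0$, there is an imputation that satisfies \eqref{tv}, (a), (b) and
\[
\wt E[x\mid W]=E[x\mid W]\quad\text{almost surely}.
\]
It does not use the division of $W$ into outcomes, instruments and controls.
\end{proposition}
\begin{proof} See Appendix~\ref{A3}. \end{proof}

Every parameter or hypothesis that depends only on $m$ and the law of $W$ is now preserved exactly. This includes all linear instrumental variables estimands in all subpopulations defined by $W$, and the restriction $E[u\mid Z]=0$. Corollary~\ref{c1}(i) then also covers procedures that use a growing number of technical instruments or learn them from the data.

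We finally ask which other moments can be treated in this way. As in efficiency theory, we pose the question locally. Let observed and imputed values be confined to a Borel set $\mathcal X\subset\mathbb R^r$. Fix $P$ with $x$ missing at random and $c\le e\le1-c$. Let $g(W,x)$ be any vector of functions with $E|g|^4<\infty$, put $V(W)=\Var(g\mid W)$, and assume that $E[V]$ is nonsingular. For bounded $h(W,x)$ with mean zero, let $P_{n,h}$ have density $1+h/\sqrt n$ with respect to $P$.

Call a law $R$ of $(W,x)$ \emph{attainable} if there is a sequence of imputations, which may depend on $P$ but not on $h$, with the following property. Under each $P_{n,h}$, the completed data are within $o(1)$ in total variation of $E[\wt P_{n,h}^{\otimes n}]$. Here the random laws $\wt P_{n,h}$ have the same law of $W$ and the same mean of $g$ as $P_{n,h}$, have $\wt E|g|^4$ bounded by a constant, and converge to $R$ in total variation in probability.

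\begin{proposition}\label{p3}
$R$ is attainable if and only if $E_R|g|^4<\infty$, $W$ has the same law under $R$ and $P$, and $R_w=e(w)P_w+\{1-e(w)\}Q^0_w$ for laws $Q^0_w$ on $\mathcal X$ with
\begin{equation}\label{iff}
\int g\,dQ_W^0=E[g\mid W]\ \text{ a.s.},\qquad
G:=E\Big[(1-e)\Big\{\Var_{Q^0_W}(g)-\Big(1+\frac1e\Big)V\Big\}\Big]\succeq0 .
\end{equation}
The asymptotic variance of the completed-data mean of $g$ exceeds the efficiency bound by $G$.
\end{proposition}
\begin{proof} See Appendix~\ref{A4}. \end{proof}

\begin{corollary}\label{c2}
Let $x$ be scalar. (i) If $g$ contains both $x$ and $x^2$, no law is attainable. (ii) If $g=Zx$ and $\mathcal X=[0,1]$, some law is attainable if and only if
\[
E\big[(1-e)\{m(1-m)-(1+1/e)S\}ZZ'\big]\succeq0 .
\]
This condition fails if $x$ is binary.
\end{corollary}
\begin{proof} See Appendix~\ref{A5}. \end{proof}

The two unusual features of reflection imputation are therefore necessary. Imputed values must be more dispersed than the values they replace, and for a binary treatment some must lie outside the unit interval. In particular, the completed data should not be used for a least squares regression on $x$. If $x$ and $x^2$ are both endogenous regressors, Proposition~\ref{p1} still applies with $r=2$, but the second imputed column is not the square of the first.

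\section{Numerical Illustration}\label{s4}

Let $x$ be scalar and MCAR with missing probability $p$. Let $W=(y,Z)$, and let $(u,v)$ be normal with mean zero and independent of $Z$. We measure variances in units of $(Q_{xZ}Q_{ZZ}^{-1}Q_{Zx})^{-1}$. \citet[Corollary~1 and the discussion after it]{fk2019} show that 2SLS after regression imputation has asymptotic variance $\sigma_u^2+\frac p{1-p}\beta^2\sigma_v^2$, while the conventional estimate of it converges to $\sigma_u^2+p(2\sigma_{uv}\beta+\sigma_v^2\beta^2)$. After reflection imputation, by Corollary~\ref{c1}, the variance and the limit of its conventional estimate both equal
\[
\sigma_u^2+\frac p{1-p}\beta^2S,\qquad S=\frac{\sigma_u^2\sigma_v^2-\sigma_{uv}^2}{\Var(u+\beta v)}\le\sigma_v^2 .
\]
Table~\ref{t1} evaluates these limits at the values of $\beta$ and $\sigma_{uv}$ used in their simulations. The gain in precision comes from using the outcome to predict $x$, as any efficient method does.

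\begin{table}[h]\centering
\begin{tabular}{rr|ccc|ccc}
&&\multicolumn{3}{c|}{Regression imputation}&\multicolumn{3}{c}{Reflection imputation}\\
$p$&$\sigma_{uv}$&true&reported&size&true&reported&size\\\hline
0.5&$0.3$&1.250&1.275&0.05&1.147&1.147&0.05\\
0.5&$-0.3$&1.250&0.975&0.08&1.239&1.239&0.05\\
0.8&$0.3$&2.000&1.440&0.10&1.587&1.587&0.05\\
0.8&$-0.3$&2.000&0.960&0.17&1.958&1.958&0.05
\end{tabular}
\caption{True and conventionally reported variance, and size of the nominal 5\% $t$-test, for $\beta=0.5$ and $\sigma_u=\sigma_v=1$. The entries are limits, not simulation results.}\label{t1}
\end{table}

\section{Conclusion}\label{s5}

The failure of conventional 2SLS inference after single imputation is a property of the usual imputation rules, and a different rule avoids it. An endogenous regressor can be imputed once, with all observed values left in place, so that complete-data inference is valid and efficient. Proposition~\ref{p3} determines for which other moments the same is possible. Our results are asymptotic. The pilot and the tuning rates are chosen to keep the proofs general and short, and we make no claim about finite-sample performance. We have not determined the least smoothness for which Proposition~\ref{p2} holds.

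\appendix
\section{Appendix}

All objects may depend on $n$. We write $\Gn=\sqrt n(\Pn-E)$, $\|\cdot\|_k$ for the $L^k$ norm, and $K$ for the length of $g$. To allow $K$ to grow, we use a sequence $M=M_n\ge1$. The notation $a\lesssim a'$ means $a\le CM^ka'$ for some fixed $C$ and $k$, and $O_*(a)$ means $O_p(M^ka)$. We assume $M^{k_0}\eps\to0$ for a sufficiently large $k_0$. Only finitely many powers of $M$ occur, so $k_0$ depends only on the exponents hidden in the hypotheses. For Propositions~\ref{p1} and~\ref{p3}, $M=1$.

\subsection{Proof of Proposition~\ref{p1}}\label{A1}

The first lemma is the main step. It analyzes Steps~3 and~4 for general $g$.

\begin{lemma}\label{l1}
Let $(W_i,D_i,X_i)$ be i.i.d., let $U=(W,X)$ have law $R$, and let $X$ have law $Q_W$ given $W$ and $D=0$. Let $|b|\le1/\eps$ and $\int b\,dQ_w=0$, and put
\[
\ell(U)=\Pr(D=0\mid U)\,b(U),\qquad J=E[g\ell']=E[(1-D)gb'] .
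\]
Suppose that $\wh\theta-\Pn g(U)=\Pn\Delta+O_*(\sqrt{\eps/n})$ for a function $\Delta(W,D,X)$ with mean $d=\theta-E[g(U)]$. Carry out \eqref{that} and Step~4 with $\zeta\sim N(0,\Xi)$, where $\Xi\succeq\sqrt\eps I$. Put $\Gamma=\Var(J^{-1}\Delta)+\Xi$ and assume
\begin{enumerate}
\item[(L1)] $K+\|g\|_4+\|\ell\|_4+\|\Delta\|_4+|J^{-1}|\lesssim1$;
\item[(L2)] $|d|+n^{-1/2}\lesssim\eps^{5/2}$;
\item[(L3)] $\|E[\Delta\mid U]+\ell\|_2+|\Gamma-2J^{-1}|\lesssim\sqrt\eps$.
\end{enumerate}
Let $dR_t=(1+t'\ell)dR$ and $t_*=J^{-1}d$. For large $n$, $R_{t_*}$ is a probability law with $|t_*'\ell|\le\eps$, it has the same law of $W$ as $R$, and $\int g\,dR_{t_*}=\theta$. Moreover,
\[
\big\|\operatorname{Law}(\wt U_1,\dots,\wt U_n)-R_{t_*}^{\otimes n}\big\|_{TV}\to0 .
\]
\end{lemma}

\begin{proof}
By (L1) and (L2), $|t_*|\le\eps^2$ for large $n$. The statements about $R_{t_*}$ follow from $E[\ell\mid W]=0$ and $E[g]+Jt_*=\theta$. By (L1) and (L3), $|\Gamma|+|\Gamma^{-1}|\lesssim1$. Put
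\[
a=J^{-1}(\Delta-d),\qquad \mathcal I=E[\ell\ell'],\qquad T=\Gn\ell,\qquad\lambda=\sqrt n(\wh t-t_*).
\]
We have $\wh J-J=O_*(\eps^{-1}n^{-1/2})$ and $\wh\theta-\Pn g=O_*(\eps^{5/2})$. Hence
\begin{equation}\label{lam}
\lambda=\Gn a+\zeta+O_*(\sqrt\eps),
\end{equation}
where the remainder does not involve $\zeta$.

\emph{Part 1: a Gaussian replacement for $\lambda$.} Let $A_i$ indicate selection in Step~4, and let $\mathcal F$ be generated by $(U_i,A_i)_{i\le n}$. The completed data are obtained by applying a Markov kernel to $((U_i,A_i)_{i\le n},\lambda)$. We may therefore change the joint law of these variables by $o(1)$ in total variation.

Let $\bar a=E[a\mid U,A]$ and $a_0=a-E[a\mid U]$. Since $\Pr(A=1\mid W,D,X)\le\eps$, we have $E[A|a_0|^2]\lesssim\eps$. Also $E[a_0\mid U,A=0]=-E[Aa_0\mid U]/\Pr(A=0\mid U)$. Jensen's inequality on $\{A=1\}$ and on $\{A=0\}$ gives $\|\bar a-E[a\mid U]\|_2\lesssim\sqrt\eps$. With (L2) and (L3),
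\begin{equation}\label{abar}
\|\bar a+\tfrac12\Gamma\ell\|_2\lesssim\sqrt\eps .
\end{equation}
So \eqref{lam} becomes $\lambda=-\frac12\Gamma T+\Gn(a-\bar a)+\zeta+O_*(\sqrt\eps)$. Shifting $\zeta$ by a vector $z$ changes its law by at most $|z|\eps^{-1/4}$ in total variation. Conditioning on everything except $\zeta$, we can thus drop the remainder.

Given $\mathcal F$, the variables $a_i-\bar a_i$ are independent with mean zero. For Borel $\varphi$ with values in $[0,1]$, the $j$th directional derivatives of $z\mapsto E\varphi(z+\zeta)$ are bounded by $C\eps^{-j/4}$ for $j=2,3$. Replace the $a_i-\bar a_i$ one at a time by normal vectors with the same conditional variances. By Taylor's formula (Lindeberg's method), this changes the conditional law of $\lambda$ by at most
\[
C\eps^{-3/4}n^{-3/2}\sum_iE[|a_i-\bar a_i|^3\mid\mathcal F]=O_*(\eps^{-3/4}n^{-1/2}).
\]
The average conditional variance is within $O_*(n^{-1/2})$ of its mean. By Gaussian interpolation, replacing it by its mean costs $O_*(\eps^{-1/2}n^{-1/2})$. Both bounds tend to zero by (L2). From now on we may therefore assume that
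\begin{equation}\label{gauss}
\lambda=-\tfrac12\Gamma T+\xi,\qquad \xi\sim N(0,\Sigma)\text{ independent of }\mathcal F,
\end{equation}
where $\Sigma=\Xi+E[\Var(a\mid U,A)]=\Gamma-\Var(\bar a)$. By \eqref{abar},
\begin{equation}\label{sig}
\Sigma\succeq\sqrt\eps I,\qquad|\Sigma-\Gamma+\tfrac14\Gamma\mathcal I\Gamma|\lesssim\sqrt\eps .
\end{equation}
Write $t(\lambda)$ for the value of $t$ used in Step~4. Since $\lambda=O_*(1)$, we have $t(\lambda)=t_*+\lambda/\sqrt n$ with probability tending to one.

\emph{Part 2: a comparison law.} We compare the move with its reversal, as one does for the Langevin algorithm \citep{rt1996}. For fixed $t$, let $\Lambda_t$ be the law of $(U,A,\wt U)$. Under $\Lambda_t$ the law of $(U,A)$ does not depend on $t$, and $\wt U$ has law $R_t$. With $\phi_\Sigma$ the $N(0,\Sigma)$ density, the joint law of $\lambda$ and $(U_i,A_i,\wt U_i)_{i\le n}$ under \eqref{gauss} is
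\[
d\mu=\phi_\Sigma(\lambda+\tfrac12\Gamma T)\;d\lambda\;d\Lambda_{t(\lambda)}^{\otimes n}.
\]
Let $\ell_*=\ell/(1+t_*'\ell)$, $\wt T=n^{-1/2}\sum_i\ell_*(\wt U_i)$ and $\wt\xi=\frac12\Gamma\wt T-\lambda$, and define
\[
d\nu=\phi_\Sigma(\wt\xi)\prod_{i=1}^n\frac{1+t_*'\ell(\wt U_i)}{1+t(\lambda)'\ell(\wt U_i)}\;d\lambda\;d\Lambda_{t(\lambda)}^{\otimes n}.
\]
Integrating out $(U_i,A_i)_{i\le n}$ leaves $\phi_\Sigma(\frac12\Gamma\wt T-\lambda)\,d\lambda\,dR_{t_*}^{\otimes n}$. Hence $\nu$ is a probability law under which the completed data have exactly the law $R_{t_*}^{\otimes n}$. Since $\|\mu-\nu\|_{TV}=E_\mu(1-d\nu/d\mu)_+$, it suffices to show that $\log(d\mu/d\nu)\to0$ in $\mu$-probability.

\emph{Part 3: expansion of $\wt T$.} Work under $\mu$ and write $t=t(\lambda)$. The conditional mean of $\wt T$ given $\mathcal F$ and $\lambda$ is
\[
\frac1{\sqrt n}\sum_i\ell_*(U_i)+\frac1{\sqrt n}\sum_iA_i\Big\{\int\ell_*\,dQ_{W_i}-\ell_*(U_i)\Big\}+\frac1{\sqrt n}\sum_i\Big\{\frac{A_i}{\eps}\int\ell_*b'\,dQ_{W_i}\Big\}t .
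\]
The densities in Step~4 are at most 2, so the expected trace of the conditional variance is $\lesssim\eps$. Because $|\ell_*-\ell|\le2\eps|\ell|$, the first term equals $\sqrt nE[\ell_*]+T+O_*(\eps)$. The second has i.i.d.\ summands with mean zero and second moment $\lesssim\eps$. In the third, the matrices in braces are i.i.d.\ with mean $E[\ell_*\ell']$ and second moment $\lesssim\eps^{-3}$. As $|t|\le\eps^2$, this term equals $\sqrt nE[\ell_*\ell']t+O_*(\sqrt\eps)$. Finally, $E[\ell_*]+E[\ell_*\ell']t_*=E[\ell]=0$ and $|E[\ell_*\ell']-\mathcal I|\lesssim\eps$. Therefore
\begin{equation}\label{Tt}
\wt T=T+\mathcal I\lambda+O_*(\sqrt\eps).
\end{equation}
The selected observations contribute $O_*(\eps)$ to the sample average of $|\ell_*|^2$, both before and after they are redrawn. Hence also $n^{-1}\sum_i\ell_*(\wt U_i)\ell_*(\wt U_i)'=\mathcal I+O_*(\eps)$.

\emph{Part 4: cancellation.} We have $(1+t'\ell)/(1+t_*'\ell)=1+(t-t_*)'\ell_*$ and $|(t-t_*)'\ell_*|\le4\eps$. A second-order expansion and Part~3 give
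\begin{equation}\label{e1}
\sum_i\log\frac{1+t'\ell(\wt U_i)}{1+t_*'\ell(\wt U_i)}
=\lambda'\wt T-\tfrac12\lambda'\mathcal I\lambda+O_*(\eps)
=\lambda'T+\tfrac12\lambda'\mathcal I\lambda+O_*(\sqrt\eps).
\end{equation}
By \eqref{gauss}, \eqref{Tt} and \eqref{sig},
\[
\wt\xi=\xi-2\lambda+\tfrac12\Gamma\mathcal I\lambda+O_*(\sqrt\eps)=\xi-2\Sigma\Gamma^{-1}\lambda+O_*(\sqrt\eps).
\]
Since $\Sigma^{-1}\preceq\eps^{-1/2}I$ and $\Sigma^{-1}\xi=O_*(\eps^{-1/4})$,
\begin{align}
\log\frac{\phi_\Sigma(\xi)}{\phi_\Sigma(\wt\xi)}
&=-2\xi'\Gamma^{-1}\lambda+2\lambda'\Gamma^{-1}\Sigma\Gamma^{-1}\lambda+O_*(\eps^{1/4})\nonumber\\
&=-\lambda'T-\tfrac12\lambda'\mathcal I\lambda+O_*(\eps^{1/4}).\label{e2}
\end{align}
The last line uses $\xi=\lambda+\frac12\Gamma T$ and \eqref{sig}. Adding \eqref{e1} and \eqref{e2} gives $\log(d\mu/d\nu)=O_*(\eps^{1/4})=o_p(1)$.
\end{proof}

The pilot is a minimum distance estimator \citep{yatracos1985}, randomized by exponential weights in the spirit of \citet{bun2019}. Let $P_1,\dots,P_{\mathcal N}\in\mathcal P$ be a $\delta$-net, with $\mathcal N=\mathcal N(\delta)$. Let $p_j$ be their observed-data densities with respect to a common measure. For a law $P'$ put
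\[
\chi_j(P')=\max_{k,l}|P'(p_k>p_l)-P_j(p_k>p_l)| .
\]
Choose $P^\circ=P_j$ with probability proportional to $\exp\{-\chi_j(\Pn)\log(n\mathcal N)/\delta\}$.

\begin{lemma}\label{l2}
Suppose $\log^3(n\mathcal N)/(n\delta^2)\to0$. Then there is a random index $j_*$, independent of the data, such that $P^\circ=P_{j_*}$ and $\dobs(P_{j_*},P)\le4\delta$ with probability tending to one, uniformly over $\mathcal P$.
\end{lemma}

\begin{proof}
Draw $j_*$ by the same rule with $P$ in place of $\Pn$. By Hoeffding's inequality, $\max_j|\chi_j(\Pn)-\chi_j(P)|=O_p(\{\log(n\mathcal N)/n\}^{1/2})$. The ratios of the two sets of selection probabilities therefore tend to one uniformly in $j$, and the indices can be coupled given the data.

Let $\dobs(P_k,P)\le\delta$. Then $\chi_k(P)\le\delta$, so $\Pr\{\chi_{j_*}(P)>2\delta\}\le\mathcal N/(n\mathcal N)=1/n$. If $\chi_j(P)\le2\delta$, evaluation on $\{p_j>p_k\}$ gives $\dobs(P_j,P_k)\le3\delta$, and hence $\dobs(P_j,P)\le4\delta$.
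\end{proof}

\begin{lemma}\label{l3}
Assume 2SLS~\ref{a1}--\ref{a3}. Let $P^\circ\in\mathcal P$ be nonrandom with $\dobs(P^\circ,P)\le4\delta$, where $\delta=\eps^5\ge1/n$. Let $g=H(W)x$ and $\theta=E[g]$ for any $H$ with $K\lesssim1$ and $|H|\lesssim F$. Suppose that
\[
J^\circ=E_{P^\circ}\Big[\frac{1-e^\circ}{e^\circ}HS^\circ H'\Big]
\]
satisfies $|(J^\circ)^{-1}|\lesssim1$, and that $\wh\theta=\Pn[Hx^*]+O_*(\sqrt{\eps/n})$. Then Steps~2--4 satisfy the hypotheses of Lemma~\ref{l1}, and $R_{t_*}$ has property (b) with $\eta_n=C\eps$.
\end{lemma}

\begin{proof}
Let $E$ and $E^\circ$ denote expectations over $(W,D,X)$ when the data come from $P$ and from $P^\circ$, with the same $Q$ in Step~2. These two laws are within $4\delta$ in total variation. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
|E\varphi-E^\circ\varphi|\le C\sqrt\delta\,(E|\varphi|^2+E^\circ|\varphi|^2)^{1/2}
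\end{equation}
for every $\varphi$. Conditional fourth moments of $X$ given $W$ are at most $CF^4$ under both laws and under $Q$. Let $\varpi=\Pr(D=1\mid U)$. Its counterpart under $P^\circ$ is $\varpi^\circ=e^\circ\rho/(e^\circ\rho+1-e^\circ)$, with $0/0=1$. It satisfies
\begin{equation}\label{key}
1-\varpi^\circ/e^\circ=(1-\varpi^\circ)(1-\rho).
\end{equation}

If $E^\circ[Y\mid\mathcal G]=0$, then \eqref{cs} with $\varphi=Y\operatorname{sign}E[Y\mid\mathcal G]$ bounds $E|E[Y\mid\mathcal G]|$. Apply this to $D-\varpi^\circ$ with $\mathcal G=\sigma(U)$. Apply it also, with $\mathcal G=\sigma(W)$, to $D-e^\circ$ and to the entries of $FD(X-m^\circ)$ and $D(XX'-S^\circ-m^\circ m^{\circ\prime})$. Since $e\ge c$, we obtain
\begin{equation}\label{stab}
E|\varpi-\varpi^\circ|+E|e-e^\circ|+E[F|m-m^\circ|]+E|S-S^\circ|\le C\sqrt\delta .
\end{equation}
By boundedness of probabilities and $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$,
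\begin{equation}\label{stab2}
\|\varpi-\varpi^\circ\|_4+\|e-e^\circ\|_4+\|F(m-m^\circ)\|_2\le C\delta^{1/8}\le C\sqrt\eps .
\end{equation}

Take $\Delta=H(x^*-X)=(D/e-1)H(X-m)$. Then $d=E[(1-e)H(m-m^\circ)]$, so \eqref{stab} gives (L2). Let $\Delta^\circ=(D/e^\circ-1)H(X-m^\circ)$. By \eqref{stab2}, $\|\Delta-\Delta^\circ\|_2\lesssim\sqrt\eps$. Since $\int b_0\,dQ_w=0$, the fourth-moment bounds give $\|b-b_0\|_2\lesssim\eps$ and $\|b\|_4\lesssim1$. By \eqref{key},
\[
E[\Delta^\circ\mid U]+(1-\varpi)b_0=(\varpi-\varpi^\circ)(1/e^\circ-1+\rho)H(X-m^\circ),
\]
whose $L^2$ norm is $\lesssim\sqrt\eps$. This proves the first bound in (L3).

Because $Q_w$ and $P_w^\circ$ have the same mean and their variances differ by $S^\circ/e^\circ$, we have $E^\circ[(1-D)gb_0']=J^\circ$. Moreover,
\[
E^\circ[\Delta^\circ\Delta^{\circ\prime}]=E^\circ\Big[\Big\{\frac{(1-e^\circ)^2}{e^\circ}+(1-e^\circ)\Big(1+\frac1{e^\circ}\Big)\Big\}HS^\circ H'\Big]=2J^\circ .
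\]
With \eqref{cs} it follows that $|J-J^\circ|+|\Var(\Delta)-2J^\circ|\lesssim\sqrt\eps$. This gives (L1) and the second bound in (L3).

Under $R$ the conditional mean of $X$ is $em+(1-e)m^\circ$ and the conditional variance is
\[
eS+(1-e)(1+1/e^\circ)S^\circ+e(1-e)(m-m^\circ)(m-m^\circ)' .
\]
Property (b) follows from \eqref{infl}, \eqref{stab} and $|dR_{t_*}/dR-1|\le\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
For each fixed $\eps$ and $\delta=\eps^5$, the condition of Lemma~\ref{l2} holds by 2SLS~\ref{a4}, and $\sup_{\mathcal P}\Pr(\sqrt n|\wh\theta-\Pn[Hx^*]|>\sqrt\eps)\to0$ by 2SLS~\ref{a5}. Both remain true if $\eps_n\to0$ slowly enough.

By Lemma~\ref{l2} we may replace the pilot by $P_{j_*}$ and condition on $j_*$, which leaves the law of the data unchanged. Lemmas~\ref{l1} and~\ref{l3} apply with $M=1$ along every sequence of pairs $(P,P_{j_*})$ with $\dobs(P_{j_*},P)\le4\delta$, since $J^\circ\succeq cI$ by 2SLS~\ref{a3}. Hence they apply uniformly over such pairs. For these pairs put $\wt P_n=R_{t_*}$. For the remaining values of $j_*$, and for small $n$, let $\wt P_n$ be the law that Step~2 produces when $P^\circ=P$. That law satisfies (a) and (b) by \eqref{infl}. This proves \eqref{tv}, (a) and (b).

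For the last claim, take a separate pilot from Lemma~\ref{l2} with $\delta\to0$ slowly, and put $\wh\theta=\Pn[H\{m^\circ+D(x-m^\circ)/e\}]$. We may again treat the pilot as nonrandom. Then
\[
\wh\theta-\Pn[Hx^*]=\Pn[(1-D/e)H(m^\circ-m)]
\]
has mean zero and variance $o(1/n)$ by \eqref{stab2}. If $e$ is an unknown constant, replace it by $\Pn D$. This adds $O_p(n^{-1/2})\,\Pn[DH(x-m^\circ)]=o_p(n^{-1/2})$.
\end{proof}

\subsection{Proof of Corollary~\ref{c1}}\label{A2}

Part (i) follows directly from \eqref{tv}. For the rest it suffices to consider i.i.d.\ samples from an arbitrary sequence of laws satisfying (a) and (b). Under these laws, $\wt u=y-x'\beta$ satisfies $\wt E[Z\wt u]=0$, the matrices $Q_{ZZ}$ and $Q_{Zx}$ are unchanged, and $Zy$, $Zx'$ and $ZZ'$ have bounded fourth moments. Moreover,
\begin{align*}
\wt E[\wt u^2ZZ']&=E[\{(y-\wt m'\beta)^2+\beta'\wt S\beta\}ZZ']\\
&=E[\{(y-m'\beta)^2+\beta'S\beta/e\}ZZ']+o(1)=\Omega+o(1),
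\end{align*}
because the integrands are bounded by $CF^4$, which is uniformly integrable. Lyapunov's theorem gives $(n\Omega)^{-1/2}\sum_iZ_i\wt u_i\xrightarrow{d}N(0,I_L)$. By Chebyshev's inequality, the sample first and second moments of $(Zy,Zx',ZZ')$ differ from their expectations by $o_p(1)$. Thus $n^{-1}\sum_i(y_i-\wt x_i'\wh\beta)^2Z_iZ_i'=\Omega+o_p(1)$ for any consistent $\wh\beta$. Slutsky's lemma yields (ii) and (iii). \qed

\subsection{Proof of Proposition~\ref{p2}}\label{A3}

Put $\delta=\eps^5=n^{-1/(3\alpha+3)}$, which satisfies the condition of Lemma~\ref{l2}. As in Appendix~\ref{A1}, we may treat $P^\circ$ as nonrandom and within $4\delta$ of $P$. Let $M=\kappa=\lceil n^{2/s}\rceil$ and $f=f_\kappa$. The powers of $M$ below depend only on $\alpha$. We can therefore choose $s_0(\alpha)$ so that $M^{k_0}\eps$ is bounded by a negative power of $n$ for large $n$. Apply reflection imputation with
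\[
H=f\otimes\{e^\circ(S^\circ)^{-1}\},\qquad
\wh\theta=\Pn[H\{\wh m+D(x-\wh m)/e^\circ\}],
\]
where $\wh m$ is the least squares fit of $x$ on $f$ in the complete observations. By 2SLS~\ref{a6}, $|H|\lesssim F$ and $|(J^\circ)^{-1}|\lesssim1$.

Let $\Phi=f'\otimes I_r$. Write $m=\Phi\vartheta+O(n^{-2})$, uniformly in $w$, and $\wh m=\Phi\wh\vartheta$. We have $|E[Dff']^{-1}|\lesssim1$, and both $\Pn[Dff']-E[Dff']$ and $\Pn[D\Phi'(x-m)]$ are $O_*(n^{-1/2})$. Hence $\wh\vartheta-\vartheta=O_*(n^{-1/2})$. Now
\begin{align*}
\wh\theta-\Pn[Hx^*]={}&\Pn[(1-D/e^\circ)H\Phi](\wh\vartheta-\vartheta)\\
&+\Pn[(1/e^\circ-1/e)DH(x-m)]+O_*(n^{-2}).
\end{align*}
The bound \eqref{stab2} does not involve $\wh\theta$. It shows that the first average is $O_*(\sqrt\eps)$, and that the second, which has mean zero, is $O_*(\sqrt{\eps/n})$. So Lemmas~\ref{l1} and~\ref{l3} apply, and the completed data are within $o(1)$ of $R_{t_*}^{\otimes n}$.

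Let $m_*$ be the conditional mean under $R_{t_*}$. Then
\[
m_*-m=(1-e)\Big\{m^\circ-m+\Big(\int xb'\,dQ_W\Big)t_*\Big\}.
\]
Our choice of $H$ gives $\int xb_0'\,dQ_W=S^\circ H'/e^\circ=\Phi$. The truncation error is
\[
\int x(b-b_0)'dQ_W=-\int(x-m^\circ)b_0'\,1\{|b_0|>(2\eps)^{-1}\}\,dQ_W .
\]
Its $L^2$ norm is $O(n^{-2})$ by Markov's inequality. Indeed, $|b_0|\le C\kappa^\alpha F|x-m^\circ|$, all moments of $F|x-m^\circ|$ are bounded, and $\kappa^\alpha\eps$ is at most a negative power of $n$. Both $m$ and $m^\circ$ are within $O(n^{-2})$ of functions of the form $\Phi\vartheta$. Hence
\[
m_*-m=(1-e)(\Phi z+\tau)
\]
for a constant vector $z$ and a function $\tau$ with $\|\tau\|_2=O(n^{-2})$. Lemma~\ref{l1} gives $E[H(m_*-m)]=0$, that is,
\[
E[(1-e)ff'\otimes e^\circ(S^\circ)^{-1}]\,z=-E[(1-e)H\tau].
\]
The inverse of the matrix on the left is $\lesssim1$. So $|z|\lesssim n^{-2}$ and $\|m_*-m\|_2\lesssim n^{-2}$, which is $o(1/n)$.

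It remains to remove this error from the comparison law. Given $W$, put $\omega=|m_*-m|$. Define $\wt P_n$ by drawing $(W,x)$ from $R_{t_*}$ and, with probability $\omega/(1+\omega)$, replacing $x$ by $m-(m_*-m)/\omega$. Its conditional mean is exactly $m$, so (a) holds. Property (b) is retained, since the new point has norm at most $2F$. Finally, $\|\wt P_n^{\otimes n}-R_{t_*}^{\otimes n}\|_{TV}\le nE[\omega]\to0$. \qed

\subsection{Proof of Proposition~\ref{p3}}\label{A4}

Write $\bar g=E[g\mid W]$, $\bar g_R=E_R[g\mid W]$ and $V_R=\Var_R(g\mid W)$.

\emph{Necessity.} Passing to the limit in the properties of $\wt P_{n,0}$ shows that $R$ has the right law of $W$, that $E_R|g|^4<\infty$ and that $E_R[g]=E[g]$. The completed data contain the observed values. Hence $\sum_i1\{\wt U_i\in\mathcal A\}\ge\sum_iD_i1\{(W_i,x_i)\in\mathcal A\}$ for every Borel set $\mathcal A$. The law of large numbers gives $R(\mathcal A)\ge E[e\,1\{(W,x)\in\mathcal A\}]$. Thus $R_w=eP_w+(1-e)Q_w^0$ for some laws $Q^0_w$ on $\mathcal X$.

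Fix a vector $z$ and a bounded function $f(W)$, and let $\varphi=z'g+f$. The mean of $\varphi$ is the same under $\wt P_{n,h}$ and $P_{n,h}$. By Lyapunov's theorem, for every $h$,
\[
\frac1{\sqrt n}\sum_i\Big\{\varphi(\wt U_i)-\int\varphi\,dP_{n,h}\Big\}\xrightarrow{d}N(0,\Var_R\varphi)\quad\text{under }P_{n,h}.
\]
So the completed-data mean is a regular estimator based on the observed data and independent randomization. The observed-data scores are $E[h\mid W]+D(h-E[h\mid W])$. The centered version of $z'\bar g+f+Dz'(g-\bar g)/e$ is a gradient of $E[\varphi]$ and lies in their closure, so it is the efficient influence function. By the convolution theorem \citep[Theorem~25.20]{vdv1998}, the limit variance of a regular estimator is at least the variance of this function:
\[
z'E[V_R]z+\Var(z'\bar g_R+f)\ \ge\ z'E[V/e]z+\Var(z'\bar g+f).
\]
The difference between the two sides is affine in $f$. Its linear part, $2\operatorname{Cov}(z'(\bar g_R-\bar g),f)$, must therefore vanish for all bounded $f$. As $\bar g_R$ and $\bar g$ have the same mean, they are equal. The inequality now reads $E[V_R]-E[V/e]\succeq0$. Since $V_R=eV+(1-e)\Var_{Q^0_W}(g)$, this difference is $G$. This proves \eqref{iff} and the last sentence of the proposition.

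\emph{Sufficiency.} We apply Lemma~\ref{l1} with $M=1$ and $\eps=n^{-1/5}$. Draw the preliminary values from $Q_w=(1-\sqrt\eps)Q_w^0+\sqrt\eps P_w$, so that $\rho=dP_w/dQ_w\le\eps^{-1/2}$. With $\gamma=g-\bar g$, put
\[
b_0=(1-\rho)\gamma,\qquad\wh\theta=\Pn[\bar g+D\gamma/e],\qquad\Delta=(D/e-1)\gamma(U),
\]
and define $b$ by \eqref{trunc}. Then $\wh\theta-\Pn g(U)=\Pn\Delta$. Also $\wh\theta$ is unbiased for $\theta=\int g\,dP_{n,h}$, because $e$ does not depend on $h$.

First let $h=0$. The fourth moments of $\gamma$ are bounded under $P$ and under $Q$, since $1-e\ge c$. As in \eqref{key}, $\ell_0=\Pr(D=0\mid U)b_0$ equals $-E[\Delta\mid U]$. In particular, $|\ell_0|\le|\gamma|/c$. Let $\gamma_1=|\gamma|\,1\{|\gamma|>\eps^{-1/2}/2\}$. Since $|1-\rho|\le\eps^{-1/2}$,
\[
|\ell-\ell_0|\le\gamma_1/c+\int\gamma_1\,d(P_W+Q_W).
\]
Hence $\|\ell\|_4=O(1)$ and $\|\ell-\ell_0\|_2=O(\sqrt\eps)$. With $V_Q=\Var_{Q_W}(g)$, direct calculation gives
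\begin{align*}
J_0:=E[g\ell_0']&=E[(1-e)(V_Q-V)]=G+E[(1-e)V/e]+O(\sqrt\eps),\\
\Var(\Delta)&=E[(1-e)^2V/e+(1-e)V_Q]=2J_0-G+O(\sqrt\eps).
\end{align*}
So $J_0$ is symmetric with bounded inverse. Choose $\Xi=J_0^{-1}GJ_0^{-1}+\sqrt\eps I$, which is allowed because $G\succeq0$. Then (L1)--(L3) hold with $d=0$.

For general $h$, use the same rule. The law of $(W,D,X)$ changes by a density factor $1+O(n^{-1/2})$, uniformly, and so do the conditional probabilities of $D$ given $U$. As $n^{-1/2}=\eps^{5/2}$, conditions (L1)--(L3) continue to hold. The law supplied by Lemma~\ref{l1} has the required law of $W$ and mean of $g$. It has bounded fourth moments of $g$ and is within $O(\sqrt\eps)$ of $R$ in total variation. \qed

\subsection{Proof of Corollary~\ref{c2}}\label{A5}

(i) The first condition in \eqref{iff} forces $\Var_{Q_W^0}(x)=S$. The diagonal entry of $G$ that belongs to $x$ is then $-E[(1-e)S/e]<0$.

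(ii) A law on $[0,1]$ with mean $m$ has variance at most $m(1-m)$, with equality for the Bernoulli law. The first condition in \eqref{iff} forces $Q_W^0$ to have mean $m$ wherever $Z\ne0$. The Bernoulli law therefore maximizes $G$ in the semidefinite order, and the maximum is the stated matrix. If $x$ is binary, then $S=m(1-m)$ and this matrix equals $-E[(1-e)SZZ'/e]$, which is negative definite. \qed

\end{document}
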